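# Model-free federated screening under label shift must disclose raw data

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated feature screening aims to be model-free, robust to label shift and as accurate as a pooled analysis, while sharing no raw data. We prove that these aims are incompatible under severe label shift, and we determine how many raw values must be given up in the worst case. The main result is a structure theorem for randomized interactive protocols with arbitrary real-valued messages. On suitable large sets of inputs, the outcome can depend on the relative order of two values held by different clients only when one of them can be recovered from the transcript. From this we derive the minimax risk of federated Mann–Whitney estimation, up to universal constants, for every table of class counts and every disclosure budget. We also obtain matching bounds for screening. When the classes sit on separate clients, screening $p$ features from $N$ records at the pooled rate must disclose on the order of $(N/\log p)^{1/4}$ values per feature for Mann–Whitney utilities, $(N/\log p)^{1/3}$ for MV-SIS, and $(N/\log p)^{1/2}$ for the Kolmogorov filter. Explicit protocols attain these orders.

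## 1 Introduction

Institutions that build a classifier together usually begin by removing the features unrelated to the response. Four things are asked of such a screening step.

1. **No model assumptions.** The guarantees should hold for all continuous feature distributions.
2. **Robustness to label shift.** Class proportions may vary between clients, and a client may lack some classes.
3. **Pooled accuracy.** Signals that are detectable in the pooled data should remain detectable.
4. **No raw data.** The messages should not reveal individual measurements.

Model-free screening utilities include the Kolmogorov filter (Mai and Zou, 2013), MV-SIS (Cui et al., 2015) and CAVS (Xie et al., 2020). Li et al. (2020) introduced distributed screening, and Li and Xu (2024) developed the conditional rank utility (CRU) for it. Qin et al. (2025) placed several of these utilities in one family and proposed LR-FFS, which addresses all four requirements by averaging within-client Mann–Whitney statistics. Their analysis assumes that the label shift is bounded.

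To see the difficulty, let one hospital hold only cases and another only controls. Within-client ranks then carry no information. The hospitals could exchange moments, noisy quantiles or hashes, over many rounds. Such summaries need not protect anything, however. If the possible values are geometrically spaced, even a sum determines all its terms. We therefore count the raw values that can be *reconstructed* from the messages, and ask how small this number can be over all protocols.

We make three contributions. First, we show that every protocol behaves, on suitable inputs, like one that reveals some values exactly and otherwise uses only within-client ranks and comparisons with the revealed values (Theorem 1). Second, we find the minimax risk for the Mann–Whitney functional under any disclosure budget (Theorem 2). Third, we bound the disclosure needed for screening with each utility in the family (Theorems 3 and 4). For a fixed number of classes, these bounds match when the shift is severe or the number of multi-class clients is bounded.

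The closest statistical work concerns particular methods or other resources. Becher et al. (2023) compare federated Mann–Whitney tests by simulation. Cormode and Markov (2022) estimate the same functional with error $O(1/B)$ from $B$ quantile buckets, and more accurately under smoothness. Gopalan et al. (2025) show that two parties who know their distributions need about $\epsilon^{-2/3}$ bits to estimate it within $\epsilon$. Their exponent reappears in one regime of Theorem 2, but a lower bound on bits does not make any record recoverable. Bell et al. (2020) and Haghifam et al. (2026) give private protocols for related tasks on finite domains.

For learning thresholds, differential privacy is impossible on infinite domains (Bun et al., 2015; Alon, Livni, Malliaris and Moran, 2019). Alon, Bassily and Moran (2019) count the public examples needed to overcome this. In those results, as in work on reconstruction and memorization (Dinur and Nissim, 2003; Brown et al., 2021), the answer itself is revealing. Here the answer is one bit per feature, and the disclosure is caused by computing it across clients.

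The proof of Theorem 1 uses several known ideas. Its analogue for one deterministic message is the canonical Ramsey theorem of Erdős and Rado (1950), and Moran et al. (1985) used Ramsey's theorem to obtain order invariance. We also use the cut-and-paste property of protocols (Bar-Yossef et al., 2004) and the fact that bounded inner products cannot encode a long linear order (Krivine and Maurey, 1981). Fang et al. (2024) combined Ramsey's theorem with the absence of long orders to study constant-cost communication. Theorem 1 differs in that it assumes no bound on communication or privacy, and produces a decoder.

Section 2 gives the model and two protocols. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Background and notations

There are $m$ clients, $R\ge2$ classes and $p$ features. Client $l$ holds $n_{lr}$ records of class $r$. Put $n_l=\sum_r n_{lr}$ and $N_r=\sum_l n_{lr}$, both assumed positive, and let $N=\sum_rN_r$ and $N_{\min}=\min_rN_r$. We condition on the labels and treat them as public. The feature vectors $X_1,\dots,X_N\in\mathbb R^p$ are independent. Those of class $r$ share a law with continuous marginal distribution functions $F_{jr}$.

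Feature $j$ is *irrelevant* if $F_{j1}=\dots=F_{jR}$. Let $F_{j,-r}=\sum_{s\ne r}N_sF_{js}/(N-N_r)$. The utilities of Qin et al. (2025) are built from
$$\omega_{j,r,d}=\Big|\int(F_{j,-r}-F_{jr})^d\,dF_{jr}\Big|,\qquad d=1,2,\dots$$
We measure signal strength by
$$\rho_{j,d}=\max_r\omega_{j,r,d}^{1/d},\qquad \rho_{j,\infty}=\max_r\|F_{j,-r}-F_{jr}\|_\infty .$$
The LR-FFS utility is $\rho_{j,1}$. CRU and CAVS also correspond to $d=1$, MV-SIS to $d=2$, and the Kolmogorov filter to $d=\infty$. Exponents involving $d=\infty$ are read as limits.

Fix $d$, $\delta\in(0,1]$ and $\alpha,\beta\in(0,1/2]$. A screening rule is *valid* if, under every law, it retains each irrelevant feature with probability at most $\alpha$, and each feature with $\rho_{j,d}\ge\delta$ with probability at least $1-\beta$.

For $\emptyset\ne S\subsetneq\{1,\dots,R\}$, let $n_l(S)=\sum_{r\in S}n_{lr}$. We quantify label shift by
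$$\Lambda_J(S)=\sum_{l=1}^m\frac{n_l(S)\,n_l(S^c)}{n_l+J},\qquad \Lambda_J=\min_S\Lambda_J(S),\qquad \Lambda=\Lambda_0,\qquad \vartheta=\frac{\Lambda}{N_{\min}}\in[0,1].$$
Thus $\Lambda$ is the effective number of within-client comparisons across the weakest split of the classes. For two classes, $\vartheta$ agrees up to constants with the heterogeneity index of Qin et al.

### 2.2 Protocols and their disclosure

In a *protocol*, the clients and a server take turns posting messages, which lie in standard Borel spaces. The history determines who speaks next and when to stop. A client's message may depend on the history, its own data, its private coins and public coins. The protocol stops after finitely many messages almost surely. The *transcript* $T$ consists of the public coins and all messages, and the output $\phi$ is a function of $T$.

Let $\mathcal P$ be the set of laws under which the features are independent within each class. Let $\mathcal P_0\subset\mathcal P$ consist of those under which every feature is irrelevant.

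**Definition 1.** An *$\eta$-reconstruction* under $P\in\mathcal P$ maps the transcript to a list $\mathcal L(T)$ of at most $Np$ pairs $(j,\Delta)$ with the following properties.

- Each $\Delta$ is an interval whose length, and whose probability under every $F_{jr}$, are at most $\eta$.
- Intervals listed for the same feature are disjoint.
- With probability at least $1-\eta$, every listed pair has $X_{ij}\in\Delta$ for some $i$.

The *disclosure* of a protocol is
$$\operatorname{Disc}=\lim_{\eta\downarrow0}\ \sup_{P\in\mathcal P}\ \sup_{\mathcal L}\ \mathbb E|\mathcal L(T)| .$$
We write $\operatorname{Disc}_0$ when $\mathcal P$ is replaced by $\mathcal P_0$.

Only values that are recovered to arbitrary precision and with near certainty are counted. Independence prevents one transmitted value from being counted again through a duplicate feature.

**Proposition 1.** (a) Suppose that $T$ is determined by data-independent coins, a statistic with finitely many values, a random set $I$ of entries of the data matrix, and the values of those entries. Then $\operatorname{Disc}\le\sup_{\mathcal P}\mathbb E|I|$ and $\operatorname{Disc}_0\le\sup_{\mathcal P_0}\mathbb E|I|$.

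(b) If $T$ is $(\varepsilon,\delta_0)$-differentially private under replacement of one feature vector, with any $\varepsilon<\infty$, then $\operatorname{Disc}\le Np\,\delta_0$.

In particular, LR-FFS and all protocols with a bounded number of bits have disclosure zero.

### 2.3 Anchored Mann–Whitney estimation

Let $R=2$ and $p=1$, and consider $\gamma=\int F_2\,dF_1$. Given an integer budget $k\ge0$, put $t=\min(\lfloor k/5\rfloor,\lfloor N_{\min}/2\rfloor)$ and $J=t+1$. Choose in advance $t$ records of each class, called *anchors*, so that the remaining counts $n'_{lr}$ satisfy
$$\sum_l\frac{n'_{l1}n'_{l2}}{n_l+J}\ge\frac{\Lambda_J}4. \tag{1}$$
Such a choice exists, because a uniformly random choice satisfies (1) in expectation. The anchors are disclosed and cut the line into $2t+1$ cells. The remaining records are used as follows, where a *pair* consists of one record from each class.

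- **If $\Lambda_J\ge J$.** From cell counts, compute the pooled fraction $\hat\gamma_0$ of pairs whose class-2 value lies in an earlier cell. Client $l$ reports the fraction $\hat\gamma_l$ of its own pairs that share a cell and have the class-2 value smaller. Output $\hat\gamma_0+\sum_lw_l\hat\gamma_l$, with weights $w_l\propto n'_{l1}n'_{l2}/(n_l+J)$ summing to one.
- **If $\Lambda_J<J$.** In each cell $c$ that contains class-1 records, disclose the value $z_c$ of the one with the smallest index. Output $\sum_c\hat F_1(c)\hat F_2(z_c)$, using pooled empirical distributions obtained from counts. If $t=0$, disclose nothing and output $1/2$.

At most $k$ raw values are transmitted.

### 2.4 Anchored feature screening

Join two classes if some client holds at least $\Lambda_*$ records of both, where $\Lambda_*\ge0$ is the largest integer that makes this graph connected. Fix a spanning tree. For each edge $(r,s)$ fix one such client, the *pilot*. For a given feature, let $\hat D_{rs}$ be the difference of the pilot's two empirical distribution functions. With a large universal constant $C_1$, set
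$$b=\log\frac{40}\beta,\qquad \pi_0=4R\,e^{-\Lambda_*\delta^2/(8R^2)},\qquad k=\Big\lceil b\min\Big\{4\delta^{-\frac d{d+1}},\Big(\frac{C_1R^2b}{\Lambda_*\delta^2}\Big)^{\frac d{d+2}}\Big\}\Big\rceil. \tag{2}$$

**Algorithm 1.** For each feature:

1. *Gate* (only if $\pi_0\le\beta/2$). Each pilot reports whether $\|\hat D_{rs}\|_\infty>\delta/(2R)$. If this holds for no edge, discard the feature.
2. *Anchors.* Disclose the values of $k$ prespecified records of each class. They cut $[-\infty,\infty)$ into left-closed cells.
3. *Peaks* (only if $\Lambda_*>0$). In each cell, each pilot discloses the leftmost maximizer and the leftmost minimizer of $\hat D_{rs}$, omitting any that is the left end of the cell.
4. *Counts.* From the clients' counts, compute the pooled empirical distribution functions $\hat F_r$ at all disclosed values. Retain the feature if two of them differ by more than $\delta/(4R)$ at such a value.

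The anchors find differences that are spread out, and the peaks find differences that are concentrated.

## 3 Theoretical Properties

Consider any protocol with $n$ real inputs, each owned by one client, and with finitely many possible outputs. For $x$ with distinct entries, let $\sigma(x)$ be their ordering. For $A\subseteq\{1,\dots,n\}$, write $\sigma\sim_A\sigma'$ if the two orderings agree on every pair of inputs that has a common owner or meets $A$.

A *skeleton* is a family of probability laws $Q_\sigma$ on pairs $(A,v)$, with $v$ an output, such that
$$Q_\sigma(A,v)=Q_{\sigma'}(A,v)\quad\text{whenever }\sigma\sim_A\sigma'. \tag{3}$$
For example, suppose that clients compare their values only with their own values and with values already revealed. Then the law of the revealed set and the output is a skeleton. The first theorem says that every protocol behaves in this way on suitable inputs.

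**Theorem 1 (Structure of protocols).** Every such protocol has a skeleton $Q$ with the following property. For all $M$ and $\eta>0$, there are a set $H$ of $M$ positive integers and a decoder $\mathcal D$, mapping transcripts to subsets of $H$ of size at most $n$. For every $x\in H^n$ with distinct entries, the transcript can be coupled with a random set $I\subseteq\{1,\dots,n\}$ so that

1. the law of $(I,\phi)$ is within $\eta$ of $Q_{\sigma(x)}$ in total variation;
2. with probability at least $1-\eta$,
$$\{x_i:i\in I\}\subseteq\mathcal D(T)\subseteq\{x_1,\dots,x_n\}.$$

The theorem turns lower bounds over all protocols into calculations with (3).

**Theorem 2 (Minimax risk under a disclosure budget).** Let $R=2$, $p=1$ and $\Psi(J)=J^3+J^2\Lambda_J$. For every table $(n_{lr})$ and every integer $k\ge0$,
$$\inf_{\operatorname{Disc}\le k}\ \sup_{F_1,F_2}\ \mathbb E(\hat\gamma-\gamma)^2\ \asymp\ \frac1{N_{\min}}+\frac1{\Psi(k+1)},$$
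with universal constants. The estimator of Section 2.3 attains this order.

At $k=0$ the risk is of order $1/(1+\Lambda)$. So, when $\Lambda>0$, the weighted within-client statistics of van Elteren (1960) and Qin et al. are rate-optimal among all protocols that disclose nothing. With boundedly many clients, the smallest budget that restores the pooled risk satisfies $k+1\asymp\min\{\vartheta^{-1/2},N_{\min}^{1/3}\}$.

**Theorem 3 (Disclosure required for screening).** For every table, every valid protocol and every integer $J\ge1$ with $16\delta J^{1+1/d}\le1$,
$$\operatorname{Disc}_0\ \ge\ pJ\Big\{\tfrac14\exp\big(-512\,\Lambda_J\,\delta^2J^{1+2/d}\big)-\alpha\Big\}.$$

Apply this with $J=1$ to a single client that holds all records and announces only the selected set. For $\delta\le1/16$, it shows that even a pooled analysis needs $512N_{\min}\delta^2\ge\log(1/(4\alpha))$. For fixed $R$ and $\beta$ and small $\alpha$, the following condition therefore asks for no more than the pooled rate.

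- **(C1)** $N_{\min}\delta^2\ge32R^2\log\big(40R/\min(\alpha,\beta)\big)$.

**Theorem 4 (Screening at the pooled rate).** Under (C1), Algorithm 1 is valid for every table and under any dependence between features. It transmits at most $3R^2k$ raw values of each feature. For an irrelevant feature, the expected number is at most $3R^2k\min(1,2\pi_0/\beta)$. If $\pi_0\le\min(\alpha,\beta)$, the test in Step 1 alone is valid and transmits no raw value.

**Corollary 1 (The price of label shift).** Assume (C1) and $\alpha,\delta\le1/512$. Let $\mathcal K$ be the infimum of $\operatorname{Disc}_0/p$ over valid protocols, and put
$$k_d=1+\min\big\{(\Lambda\delta^2)^{-d/(d+2)},\ \delta^{-d/(d+1)}\big\}.$$

(a) Suppose that at most $m_0$ clients hold more than one class. Then, for constants $c,C>0$ depending only on $(R,\beta,m_0)$,
$$c\,k_d\,e^{-C\Lambda\delta^2}\le\mathcal K\le C\,k_d\,e^{-c\Lambda\delta^2}\qquad\text{if }\Lambda\delta^2\le c\log(1/\alpha),$$
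and $\mathcal K=0$ if $\Lambda\delta^2\ge C\log(1/\alpha)$.

(b) If $\Lambda\le\delta^{-d/(d+1)}$, then $\mathcal K\asymp\delta^{-d/(d+1)}$ for any number of clients, with constants depending only on $(R,\beta)$.

**Table 1.** Order of the necessary and sufficient disclosure per feature at the pooled rate $\delta^2\asymp(\log p)/N$. Here $R,\beta,m_0$ are fixed, $N_{\min}\asymp N$, $\alpha=1/p$, $1\ll\log p\ll N$ and $\vartheta\log p\le1$.

| Utility | $d$ | Values disclosed |
|---|---|---|
| LR-FFS, CRU, CAVS | $1$ | $\min\{(\vartheta\log p)^{-1/3},\ (N/\log p)^{1/4}\}$ |
| MV-SIS | $2$ | $\min\{(\vartheta\log p)^{-1/2},\ (N/\log p)^{1/3}\}$ |
| Kolmogorov filter | $\infty$ | $\min\{(\vartheta\log p)^{-1},\ (N/\log p)^{1/2}\}$ |

**Remark 1.** By Proposition 1, a valid $(\varepsilon,\delta_0)$-differentially private protocol needs $\delta_0\ge\mathcal K/N$, however large $\varepsilon$ is. Under severe shift this excludes the usual range $\delta_0\ll1/N$.

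**Remark 2.** The heterogeneity condition of Qin et al. examines only the splits $S=\{r\}$. Let two equal clients hold classes $\{1,2\}$ and $\{3,4\}$ in equal numbers. Their index is then $2/3$ for every class, but $\Lambda=0$. By Theorem 3, no protocol with zero disclosure is valid when $\alpha<1/4$ and $\delta\le1/16$. Their multi-class sure screening theorem therefore needs a further assumption, such as the fixed ratios among the other classes that they discuss.

## 4 Conclusion and Discussions

Under severe label shift, model-free screening at the pooled rate must disclose raw values, whatever the coding, noise or interaction. Far fewer than $N$ values per feature are needed, and simple protocols attain the optimal order.

Disclosure is a worst-case notion, like the model-free guarantee it is set against. The distributions supplied by Theorem 1 depend on the protocol and may need enormous numerical precision. The bounds therefore do not exclude private methods for a known finite grid or a known smoothness class. For the comparison protocols described before Theorem 1, Ramsey's theorem is unnecessary, and the proof of Theorem 3 bounds the expected number of transmitted values already for uniform data.

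The decoder sees every message and has unlimited computing power. Cryptography, and secrets shared between clients, lie outside the model.

Finally, we have not determined the screening cost under moderate shift when the number of multi-class clients grows. There the upper bound involves $\Lambda_*$ and the lower bound involves $\Lambda_J$. Theorem 2 has no such gap.

## Appendix A. Proofs of Proposition 1 and the structure theorem

Besides the data processing and Pinsker inequalities, the appendices use four standard results.

- *Ramsey's theorem.* Every finite colouring of the $k$-subsets of an infinite set is constant on the $k$-subsets of some infinite subset.
- *Hilbert's inequality* (see Montgomery and Vaughan, 1974). For finite real sequences, $\big|\sum_{s\ne t}u_su'_t/(t-s)\big|\le\pi\|u\|_2\|u'\|_2$.
- *The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality* (Massart, 1990). For $n$ i.i.d. observations, $P(\|\hat F-F\|_\infty\ge u)\le2e^{-2nu^2}$.
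- *Bernstein's inequality.* If $Z\sim\mathrm{Bin}(n,w)$, then $|Z-nw|\le\sqrt{2nwb}+b$ with probability at least $1-2e^{-b}$.

**Proof of Proposition 1.** Call $X_{ij}$ *covered* if it lies in an interval listed for feature $j$. Disjointness gives
$$\mathbb E|\mathcal L|\le\sum_{i,j}P(X_{ij}\text{ is covered})+Np\eta .$$
A list that is independent of $X_{ij}$ covers it with probability at most $Np\eta$.

For (a), fix a value of the statistic and a set $A\not\ni(i,j)$. The list computed from these, the coins and the entries in $A$ is independent of $X_{ij}$. A union bound over the finitely many choices gives $P(X_{ij}\text{ is covered},\ (i,j)\notin I)=O(\eta)$, uniformly in $P$ and $\mathcal L$.

For (b), replace record $i$ by an independent copy. Privacy gives $P(X_{ij}\text{ is covered})\le e^\varepsilon Np\eta+\delta_0$. In both cases, let $\eta\to0$. ∎

Write $x^l$ for the inputs of client $l$.

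**Lemma 1.** There are a measure $\mu$ on transcripts and finite nonnegative functions $g_l(x^l)$ of the transcript such that, for every $x\in\mathbb N^n$, the transcript has $\mu$-density $\xi_x^2$, where $\xi_x=\prod_lg_l(x^l)$.

*Proof.* By induction on the messages, the clients' private coins are conditionally independent given the history, and the conditional law of client $l$'s coins depends only on the history and $x^l$. Hence each message of client $l$ is drawn from a kernel that depends only on the history and $x^l$.

Mix these kernels, with positive weights, over the countably many values of $x^l$. Each kernel has a jointly measurable density with respect to the mixture. Let $\mu$ be the law of completed transcripts when all clients use the mixtures. Let $g_l(x^l)^2$ be the product of the densities of client $l$'s messages. ∎

**Proof of Theorem 1.** Norms and inner products are those of $L^2(\mu)$, so $\|\xi_x\|=1$. Fix $\lambda>1$ and an integer $K$. Here $o(1)$ denotes a quantity bounded in absolute value by a function of $(n,\lambda,K)$ that tends to zero as $K\to\infty$.

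Let $x[i\to z]$ be $x$ with entry $i$ replaced by $z$. For an input $i$ of client $l$ and a set $B$ of $K$ integers, called *decoys*, define
$$\bar g_{x,i,B}=\frac1K\sum_{z\in B}g_l\big(x[i\to z]^l\big),\qquad\theta_{x,i,B}=\min\Big\{1,\frac{\lambda\bar g_{x,i,B}}{g_l(x^l)}\Big\}^2,$$
with $\theta=1$ when the denominator vanishes. Both depend on $x$ only through $x^l$. A small $\theta$ means that the transcript strongly favours $x_i$ over the decoys. Pointwise,
$$g_l(x^l)\sqrt{\theta_{x,i,B}}\le\lambda\bar g_{x,i,B},\qquad g_l(x^l)\,|\theta_{x,i,B}-\theta_{x,i,B'}|\le2\lambda\,|\bar g_{x,i,B}-\bar g_{x,i,B'}|. \tag{4}$$

Consider the inner product $\langle\xi_x,\xi_{x'}\rangle$ and the quantities
$$\Gamma_i(x,x';B)=\int\xi_x\xi_{x'}(1-\theta_{x,i,B})\,d\mu,$$
$$q_{A,v}(x;B_1,\dots,B_n)=\int_{\{\phi=v\}}\xi_x^2\prod_{i\notin A}\theta_{x,i,B_i}\prod_{i\in A}(1-\theta_{x,i,B_i})\,d\mu .$$
These are finitely many $[0,1]$-valued functions of finitely many integers. Round them to a grid of mesh $1/K$, and apply Ramsey's theorem to each order pattern of their arguments, including patterns with ties. This gives an infinite set $H_0\subseteq\mathbb N$ on which each function varies by at most $1/K$ within each pattern.

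Let $H_1$ consist of every $2K$-th element of $H_0$. For $a\in H_1$, let $B^0(a)$ be the $K$ consecutive elements of $H_0$ starting at $a$, and let $B(a)$ be the next $K$. For $x\in H_1^n$ with distinct entries, put
$$q_{A,v}(x)=q_{A,v}\big(x;B(x_1),\dots,B(x_n)\big).$$
Let $q_\sigma(A,v)$ be its value at a fixed such input with ordering $\sigma$. Then $q_{A,v}(x)=q_{\sigma(x)}(A,v)+o(1)$.

*Step 1: decoys can be moved within a gap.* Let $x\in H_0^n$ and $B,B'\subset H_0$. Suppose that all $x[i\to z]$ with $z\in B\cup B'$ have distinct entries and the same ordering. The unit vectors $\xi_{x[i\to z]}$ then have pairwise inner products in one interval $[c,c+1/K]$, with $0\le c\le1$.

The weights $a_z=(1_B(z)-1_{B'}(z))/K$ satisfy $\sum a_z=0$, $\sum|a_z|\le2$ and $\sum a_z^2\le2/K$. Subtracting $c$ from every inner product gives
$$\Big\|\sum_za_z\xi_{x[i\to z]}\Big\|^2\le\frac2K+\frac4K. \tag{5}$$
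By (4), it follows that $\|\xi_x(\theta_{x,i,B}-\theta_{x,i,B'})\|=o(1)$.

*Step 2: a value favoured over its decoys excludes all inputs that lack it.* Let $x,x'\in H_1^n$. Suppose that $x$ has distinct entries and that $a=x_i$ does not occur in $x'$. For $z\in B^0(a)$, the triple $(x[i\to z],x',B(a))$ has the same pattern as $(x,x',B(a))$. Together with Step 1, this gives
$$\Gamma_i(x,x';B(a))=\Gamma_i\big(x[i\to z],x';B^0(a)\big)+o(1).$$
For each transcript, $\theta_{x[i\to z],i,B^0(a)}<1$ holds for at most $K/\lambda$ values $z\in B^0(a)$, because it requires a term to exceed $\lambda$ times the average. Averaging over $z$ and applying the Cauchy–Schwarz inequality, we obtain
$$\Gamma_i(x,x';B(x_i))\le\lambda^{-1/2}+o(1). \tag{6}$$

*Step 3: averaged inputs of different clients can be exchanged.* Let $i,i'\notin A$ belong to different clients $l,l'$. Let $i$ immediately precede $i'$ in $\sigma$, and let $\sigma'$ exchange them. Fix $L\ge3$. Place the other inputs in $H_1$ according to $\sigma$, leaving elements $a_1<\dots<a_{L+2}$ of $H_1$ in the gap reserved for $i$ and $i'$.

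For $s\ne t$, let $x^{st}$ be the input with $x_i=a_s$ and $x_{i'}=a_t$. Put
$$G_s=\bar g_{x,i,B(a_s)},\qquad G'_t=\bar g_{x,i',B(a_t)},\qquad \Xi_{st}=G_sG'_t\prod_{l''\ne l,l'}g_{l''}(x^{l''}).$$
None of these depends on $x_i$ or $x_{i'}$. Each $\Xi_{st}$ is an average of unit vectors.

By (5) and the triangle inequality, moving one index without crossing the other changes $\Xi_{st}$ by $o(1)$ in norm. Two such moves bring $\Xi_{st}$ to $\Xi_{12}$ if $s<t$, and to $\Xi_{21}$ if $s>t$. The product form gives the exact identities
$$\langle\Xi_{12},\Xi_{34}\rangle=\langle\Xi_{14},\Xi_{32}\rangle,\qquad\langle\Xi_{21},\Xi_{43}\rangle=\langle\Xi_{23},\Xi_{41}\rangle .$$
Hence $\|\Xi_{12}\|^2$ and $\|\Xi_{21}\|^2$ both equal $\langle\Xi_{12},\Xi_{21}\rangle+o(1)$. Therefore
$$\|\Xi_{st}-\Xi_{12}\|=o(1)\qquad\text{for all }s\ne t. \tag{7}$$

*Step 4: inputs outside $A$ can be exchanged.* Let $s\ne t$ lie in $\{3,\dots,L+2\}$. In $q_{A,v}(x^{st})$, replace the decoys of $i$ by $B(a_1)$, and then those of $i'$ by $B(a_2)$. Since $i,i'\notin A$, the integrand contains the $\theta$-factors of both inputs. Apply the second inequality in (4) to the factor being changed and the first to the other factor. By the Cauchy–Schwarz inequality and (7), the total change is at most
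$$2\lambda^2\|\Xi_{st}-\Xi_{1t}\|+2\lambda^2\|\Xi_{1t}-\Xi_{12}\|=o(1).$$

Now group the integrand by clients. The factor of client $l$ does not depend on $t$, and by (4) it is at most $\lambda^2G_1^2$. The factor of client $l'$ does not depend on $s$, and it is at most $\lambda^2(G'_2)^2$. The other factors depend on neither index. Thus
$$q_{A,v}(x^{st})=\int u_su'_t\,d\nu+o(1),\qquad0\le u_s,u'_t\le\lambda^2,$$
where the measure $\nu$ does not depend on $s$ or $t$ and has mass at most $\|\Xi_{12}\|^2\le1$.

The left side is $q_\sigma(A,v)+o(1)$ for $s<t$, and $q_{\sigma'}(A,v)+o(1)$ for $s>t$. Divide by $t-s$, sum over $s\ne t$, and apply Hilbert's inequality under the integral. Since $\sum_{s<t}1/(t-s)\ge L(\log L-1)$,
$$|q_\sigma(A,v)-q_{\sigma'}(A,v)|\le o(1)+\frac{\pi\lambda^4}{\log L-1}.$$
The $o(1)$ term does not depend on $L$, so we may let $L\to\infty$.

Any two orderings are joined by at most $n^2$ adjacent exchanges of pairs on which they disagree. If $\sigma\sim_A\sigma'$, all these pairs are of the kind just treated. Consequently
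$$q_\sigma(A,v)=q_{\sigma'}(A,v)+o(1)\qquad\text{whenever }\sigma\sim_A\sigma'. \tag{8}$$

*Step 5: the decoder.* Given $M$ and $\eta<1$, choose $c_0>0$ with $c_0^2M^n=\eta/2$. Next choose $\lambda$ with $nM^n\lambda^{-1/2}/c_0\le\eta/4$, and then take $K$ large. Let $H$ be any $M$ elements of $H_1$.

Given $x$ and $T$, put each $i$ in $I$ independently with probability $1-\theta_{x,i,B(x_i)}(T)$. Then $P_x(I=A,\phi=v)=q_{A,v}(x)$.

Call $x'\in H^n$ *plausible* if $\xi_{x'}(T)\ge c_0\max_{y\in H^n}\xi_y(T)$. Let $\mathcal D(T)$ be the set of integers that occur in every plausible input. The true input is implausible with probability at most
$$c_0^2\int\max_y\xi_y^2\,d\mu\le\eta/2 .$$
When it is plausible, $\mathcal D(T)\subseteq\{x_1,\dots,x_n\}$.

If $x_i\notin\mathcal D(T)$, then some $x'$ that lacks $x_i$ has $\xi_{x'}(T)\ge c_0\xi_x(T)$. By (6),
$$P_x\big(x_i\notin\mathcal D(T)\text{ for some }i\in I\big)\le\frac1{c_0}\sum_i\ \sum_{x'\text{ lacking }x_i}\Gamma_i(x,x';B(x_i))\le\frac\eta2$$
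for large $K$. This proves assertion 2.

Finally, run the construction along a sequence with $M\to\infty$ and $\eta\to0$, taking $K$ so large that the $o(1)$ errors also tend to zero. The finite arrays $(q_\sigma)$ have a subsequential limit $Q$, which satisfies (3) by (8). For given $(M,\eta)$, take a sufficiently late member of the subsequence, keep $M$ elements of its set, and intersect the decoder's output with them. Both assertions then hold. ∎

## Appendix B. Proofs of the lower bounds

Divide $(0,1]$ into $J$ *windows* of equal length. A *bump* in a window replaces the uniform density by $1+\tau$ on its left half and $1-\tau$ on its right half, where $0<\tau\le1/2$. It adds to the distribution function a tent of height $\tau/(2J)$ and base $1/J$.

A *step law* is the law of a data matrix $U$ with independent entries in which each feature, in each class, is uniform apart from some bumps. Given a skeleton, the *ideal experiment* draws $U$ and then $(I,\phi)\sim Q_\sigma$, where $\sigma$ is the ordering of the numbers $j+U_{ij}$.

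**Lemma 2.** Every protocol with finitely many outputs has a skeleton for which the following holds under each step law.

1. The ideal law of $\phi$ is a limit of output laws of the protocol under members of $\mathcal P$. These members are obtained from the step law by strictly increasing transformations of the features.
2. In the ideal experiment, $\mathbb E|I|\le\operatorname{Disc}$. Under the uniform step law, $\mathbb E|I|\le\operatorname{Disc}_0$.

*Proof.* Modify the protocol so that each client first replaces every integer input $h$ by $h+\zeta/h$, with independent private $\zeta$ uniform on $(0,1]$. Apply Theorem 1 to the modified protocol, with $n=Np$.

Let $M$ be a multiple of $2J$, and take $\eta=1/M$. By taking a set of size $(p+1)M$ and discarding its $M$ smallest elements, we obtain $H=\{h_1<\dots<h_{pM}\}$ with $h_1>M$. Write $U_{ij}=(c-1+\zeta)/M$ with $c\in\{1,\dots,M\}$ and $\zeta\in(0,1]$, and set
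$$X_{ij}=h+\zeta/h,\qquad h=h_{(j-1)M+c}.$$
This is a strictly increasing transformation of each feature, and the resulting marginals are continuous. Under a step law, the variables $\zeta$ are uniform and independent of the integers $h$. So the original protocol on $X$ is the modified protocol on these integers.

Ties between the integers have probability at most $pN^2/M$. Without ties, their ordering is $\sigma$. Letting $M\to\infty$ proves the first claim.

For the second, list $(j,(h,h+1/h])$ for each $h\in\mathcal D(T)$ in the $j$-th block of $H$. These intervals have length and probability at most $2/M$. By Theorem 1, the list is an $O(1/M)$-reconstruction, and its expected size is at least $\mathbb E|I|-O(1/M)$. ∎

**Lemma 3.** Fix a feature and a window $W$. Let $V_W$ record which records fall in $W$, together with their ordering within each client. Let $P_1$ be its law when exactly the classes in $S$ have a bump in $W$, and $P_0$ its law when no class does. Then
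$$\mathrm{KL}(P_1\|P_0)\le4\tau^2\Lambda_J(S)/J .$$

*Proof.* Membership in $W$ has the same law in both cases. Condition on it, and suppose that a client has $a$ records from $S$ and $a'$ from $S^c$ in $W$, with $a+a'>0$.

Under $P_0$ their ordering is uniform. It is also uniform if all of them have a bump of the common size $\tau a/(a+a')$. The $\chi^2$-divergence between the conditional laws on $W$ with bump sizes $\tau_1$ and $\tau_2$ is
$$\frac{(\tau_1-\tau_2)^2}{1-\tau_2^2}\le\tfrac43(\tau_1-\tau_2)^2 .$$
By data processing and $\mathrm{KL}\le\chi^2$, the client contributes at most
$$\tfrac43\tau^2\frac{aa'}{a+a'}\le\tfrac43\tau^2\min(a,a',aa').$$
The counts $a$ and $a'$ are independent binomials with success probability $1/J$. Hence
$$\mathbb E\min(a,a',aa')\le\frac{n_l(S)\,n_l(S^c)}{J\max\{n_l(S),n_l(S^c),J\}}\le\frac{3\,n_l(S)\,n_l(S^c)}{J(n_l+J)}.$$
Summing over the clients completes the proof. ∎

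**Proof of Theorem 3.** Choose $S$ attaining $\Lambda_J$. After complementing it if necessary, $S$ contains at least half of the records. Put $\tau=8\delta J^{1+1/d}\le1/2$.

Fix a feature $j$ and a window $W$. The null is the uniform step law. The alternative gives feature $j$ a bump in $W$ in the classes of $S$. For $r\notin S$, the function $F_{j,-r}-F_{jr}$ is then at least half of the tent. Since $(d+1)^{1/d}\le2$,
$$\rho_{j,d}\ge\frac\tau{4J}\big(J(d+1)\big)^{-1/d}\ge\delta .$$
Increasing transformations preserve $\rho_{j,d}$ and irrelevance. By Lemma 2, the ideal experiment therefore retains $j$ with probability at most $\alpha$ under the null and at least $1/2$ under the alternative.

Call the entries of column $j$ that lie in $W$ *special*. Let $\mathcal E$ be the event that $j$ is retained or $I$ contains a special entry. Then $P(\mathcal E^c\mid U)$ is a sum of terms $Q_\sigma(A,v)$ in which $A$ contains no special entry. By (3), these terms do not depend on how special entries of different clients interleave.

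So $P(\mathcal E\mid U)$ is a function of $V_W$ and the non-special entries. Given $V_W$, those entries have the same law under both hypotheses. Let $e_0$ and $e_1\ge1/2$ be the null and alternative probabilities of $\mathcal E$. Data processing and Lemma 3 give
$$e_1\log(1/e_0)-\log2\le4\tau^2\Lambda_J/J=256\,\Lambda_J\delta^2J^{1+2/d}.$$
Thus $e_0\ge\frac14\exp(-512\Lambda_J\delta^2J^{1+2/d})$.

Under the null, $I$ contains a special entry with probability at least $e_0-\alpha$. Sum over the $pJ$ choices of $(j,W)$ and apply Lemma 2. ∎

**Proof of the lower bound in Theorem 2.** The function $\Psi$ is increasing, and $\Psi(cJ)\le c^3\Psi(J)$ for $c\ge1$. Put
$$J=4(k+1),\qquad\tau^2=\frac{J}{8(J+\Lambda_J)}.$$
Let $\epsilon_1,\dots,\epsilon_J$ be independent fair bits. Class 2 is uniform, and class 1 has a bump in window $w$ exactly when $\epsilon_w=1$. Then
$$\gamma=\frac12-\frac\tau{4J^2}\sum_w\epsilon_w .$$
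Round the estimator to the nearest possible value of $\gamma$, which at most doubles its error. Now pass to the ideal experiment. By Lemma 2, $\mathbb E|I|\le k$.

Let $V$ collect $V_W$ over all windows, and let $\sigma_w$ be the full ordering inside window $w$. Given $V$, the pairs $(\epsilon_w,\sigma_w)$ are independent. Conditioning further on $(I,\phi)=(A,v)$ reweights their joint law by $Q_\sigma(A,v)$. By (3), this weight involves only the windows that contain a record of $A$.

The bits of the other windows therefore keep their conditional laws, and remain independent of each other and of the remaining bits. Hence
$$\operatorname{Var}\Big(\sum_w\epsilon_w\,\Big|\,V,I,\phi\Big)\ge\sum_w\operatorname{Var}(\epsilon_w\mid V)-\frac{|I|}4 .$$

By Lemma 3 and Pinsker's inequality, the laws of $V$ given $\epsilon_w=0$ and $\epsilon_w=1$ are within $1/2$ in total variation. The Bayes error for guessing $\epsilon_w$ is thus at least $1/4$, and $\mathbb E\operatorname{Var}(\epsilon_w\mid V)\ge1/8$. So the rounded estimator has Bayes risk at least
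$$\frac{\tau^2}{16J^4}\Big(\frac J8-\frac k4\Big)\ge\frac{\tau^2}{256J^3}=\frac1{2048\,\Psi(J)}.$$
By Lemma 2, the worst-case risk of the original estimator is at least a constant times $1/\Psi(k+1)$.

Finally, one client holding all the data can simulate any protocol and announce only the rounded estimate. This has disclosure zero, and the pooled table has $\Lambda_J\le N_{\min}$. The same argument with $k=0$ gives the term $1/N_{\min}$. ∎

## Appendix C. Proofs of the upper bounds

Until the proof of Corollary 1, $C$ denotes a universal constant.

**Proof of the upper bound in Theorem 2.** The cells refine the $J$ intervals cut by the class-$r$ anchors. For $t\ge1$, each of those intervals has $F_r$-mass distributed as $\mathrm{Beta}(1,t)$. Thus $\mathbb E\sum_cF_r(c)^q\le q!\,J^{1-q}$, which is also true for $t=0$. Hence, for $a,a'\in\{1,2\}$,
$$\mathbb E\sum_cF_1(c)^aF_2(c)^{a'}\le CJ^{1-a-a'}. \tag{9}$$
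At least half of each class remains, and these records are independent of the anchors.

*Case $\Lambda_J\ge J$.* The estimator is unbiased given the anchors. The average of a kernel $\chi(X,X')$ over all pairs from independent samples of sizes $n$ and $n'$ has variance at most
$$\frac{\mathbb E[\mathbb E(\chi\mid X)^2]}n+\frac{\mathbb E[\mathbb E(\chi\mid X')^2]}{n'}+\frac{\mathbb E\chi^2}{nn'} .$$
For $\hat\gamma_0$ this is at most $C/N_{\min}$. For $\hat\gamma_l$, the three numerators are at most
$$\sum_cF_1(c)F_2(c)^2,\qquad\sum_cF_1(c)^2F_2(c),\qquad\sum_cF_1(c)F_2(c).$$
By (9), the expected conditional variance of $\hat\gamma_l$ is at most $C(n_l+J)/(J^2n'_{l1}n'_{l2})$. The clients are conditionally independent, so by (1) their weighted average contributes at most $C/(J^2\Lambda_J)$.

*Case $\Lambda_J<J$.* If $t=0$, then $\Psi(J)<2$ and the constant output suffices. Otherwise, the DKW inequality shows that replacing $\hat F_2$ by $F_2$ costs at most $C/N_{\min}$ in mean square.

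Condition on the anchors and the cell memberships. The $z_c$ are independent with laws $F_1(\cdot\mid c)$, and $F_2(z_c)$ lies in an interval of length $F_2(c)$. So $\sum_c\hat F_1(c)F_2(z_c)$ has conditional variance at most $\sum_c\hat F_1(c)^2F_2(c)^2$. By (9) and the binomial variance formula, this has expectation at most $CJ^{-3}+C/N_{\min}$. Given the anchors, the conditional mean is an average of at least $N_1/2$ i.i.d. variables in $[0,1]$ with mean $\gamma$.

In both cases the risk is at most $C/N_{\min}+C/\Psi(J)$. Either $k+1\le5J$ or $\Psi(J)\ge N_{\min}/2$, which gives the stated order. Proposition 1 gives $\operatorname{Disc}\le k$. ∎

**Proof of Theorem 4.** Fix a feature and drop its index. Condition (C1) gives $k\le4b/\delta+1\le N_{\min}$, so the anchors exist. Every disclosed peak is a jump point of some $\hat D_{rs}$, and hence a data value. The number of disclosed values is at most
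$$Rk+2(R-1)(Rk+1)\le3R^2k .$$
By the DKW inequality and (C1), with probability at least $1-\min(\alpha,\beta)/4$,
$$\max_r\|\hat F_r-F_r\|_\infty<\delta/(8R). \tag{10}$$
On this event an irrelevant feature is discarded.

With probability at least $1-\pi_0$, the pilots' $2(R-1)$ empirical distribution functions all have error at most $\delta/(4R)$. On that event an irrelevant feature fails the gate. A feature with $\rho_d\ge\delta$ passes it, because some tree edge has $\|F_r-F_s\|_\infty\ge\delta/(R-1)$. This proves the claims about the expected number of disclosures and about Step 1 alone.

Now let $\rho_d\ge\delta$, and put $D=\max_{r,s}|F_r-F_s|$. The gate, if used, fails with probability at most $\beta/2$. In view of (10), it remains to show that, with probability at least $1-\beta/4$, Steps 2 and 3 produce a value $z$ with $D(z)\ge\delta/(2R)$.

Let $h=D(x_0)$ be the maximum of $D$, so that $h\ge\delta$. Put $E=\{D\ge\delta/2\}$ and $\kappa=\max_rF_r(E)$. We claim that
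$$\tfrac12\,\delta\,\kappa^{-1/d}\le h\le2\kappa . \tag{11}$$
For finite $d$, the left inequality follows from
$$\delta^d\le\max_r\int D^d\,dF_r\le(\delta/2)^d+\kappa h^d,$$
and for $d=\infty$ it is immediate. For the right inequality, take $r,s$ with $F_r(x_0)-F_s(x_0)=h$. The interval of $F_r$-mass $h/2$ that ends at $x_0$ lies in $E$, by monotonicity of $F_s$. This proves (11), which implies $\kappa\ge\frac14\delta^{d/(d+1)}$.

If $k\kappa\ge b$, some anchor falls in $E$ with probability at least $1-e^{-b}$, and we are done.

Suppose that $k\kappa<b$. Then $k<4b\delta^{-d/(d+1)}$, so the minimum in (2) is its second term and $\Lambda_*>0$. From (11) and (2),
$$hk\le2b,\qquad h^2k\Lambda_*\ge\tfrac14\,b\,\delta^2\Lambda_*(k/b)^{1+2/d}\ge\tfrac14C_1R^2b^2 .$$
Consequently
$$\frac b{\sqrt{k\Lambda_*}}+\frac b{\Lambda_*}\le\frac hR\Big(\frac2{\sqrt{C_1}}+\frac8{C_1}\Big). \tag{12}$$

Some tree edge $(r,s)$ has $|F_r(x_0)-F_s(x_0)|\ge h/R$. Assume that the difference is positive; otherwise use minimizers below. Put $G=(F_r+F_s)/2$ and
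$$\Delta=\{x:|G(x)-G(x_0)|\le b/k\}.$$
On each side of $x_0$, the interval $\Delta$ either contains the whole half-line or has mass at least $b/k$ under $F_r$ or $F_s$. So, with probability at least $1-2e^{-b}$, the cell containing $x_0$ lies in $\Delta$. Also, $F_r(\Delta)$ and $F_s(\Delta)$ are at most $4b/k$.

Consider one of the pilot's two samples, with size $n\ge\Lambda_*$ and law $F$. Let $w=F(\Delta)$, and let $Z$ be the number of its points in $\Delta$. Apply Bernstein's inequality to $Z$, and the DKW inequality to those points conditionally on $Z$. With probability at least $1-4e^{-b}$, every subinterval $\Delta'\subseteq\Delta$ satisfies
$$|\hat F(\Delta')-F(\Delta')|\le\frac{\sqrt{2Zb}}n+\Big|\frac Zn-w\Big|\le C\Big(\sqrt{\frac{wb}n}+\frac bn\Big).$$
By (12), this is at most $h/(4R)$ when $C_1$ is large enough.

Outside an event of probability $10e^{-b}=\beta/4$, the error $\hat D_{rs}-(F_r-F_s)$ therefore oscillates by at most $h/(2R)$ on the cell containing $x_0$. The leftmost maximizer $z$ of $\hat D_{rs}$ in that cell then satisfies
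$$F_r(z)-F_s(z)\ge h/(2R)\ge\delta/(2R).$$
In particular $z\ne-\infty$, so $z$ is an anchor or a disclosed peak. ∎

**Proof of Corollary 1.** Let $J$ be the largest positive integer with
$$16\delta J^{1+1/d}\le1\qquad\text{and}\qquad512\Lambda\delta^2J^{1+2/d}\le1,$$
or $J=1$ if there is none. Then $J\ge k_d/1025$. Since $\Lambda_J\le\Lambda$, Theorem 3 gives
$$\mathcal K\ge J\big(\tfrac1{11}e^{-512\Lambda\delta^2}-\alpha\big).$$
If $\Lambda\delta^2\le\log(1/\alpha)/1024$, then $e^{-512\Lambda\delta^2}\ge\sqrt\alpha\ge22\alpha$. This proves the lower bound in (a), with universal constants and for any number of clients.

By maximality of $\Lambda_*$, there is a split $S$ such that no client holds more than $\Lambda_*$ records both of a class in $S$ and of a class outside $S$. Each client contributes at most $R\Lambda_*$ to $\Lambda_0(S)$, and single-class clients contribute nothing. Hence $\Lambda\le m_0R\Lambda_*$. Theorem 4 and Proposition 1 now give the rest of (a).

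Under the hypothesis of (b), $k_d=1+\delta^{-d/(d+1)}$ and $\Lambda\delta^2\le\delta\le1/512$. The lower bound above therefore applies. The upper bound follows from Theorem 4 and the first term of the minimum in (2). ∎
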